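# The Price of Stationarity for Risk-Averse Reinforcement Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse Q-learning agents pass the temporal-difference (TD) error through a utility function and then act greedily. Gao, Lui and Hernandez-Leal (2021) state that the resulting policy maximizes the expected exponential utility of the discounted return. Stationary policies cannot do this in general, and we determine how close they can come.

We consider finite MDPs with rewards in $[0,R]$ in which $R/(1-\gamma)$ is at most $\kappa$ times the optimal certainty equivalent $C^*$. First, we show that their policy is within a factor $2\kappa$ of optimal. For discount factors near one, no utility applied to the TD error guarantees a factor $2\kappa-2$. Then, we show that a tuned power-utility rule gives a stationary policy within a factor $(1+o(1))\log\kappa/\log\log\kappa$, provided the risk parameter satisfies $|\beta|C^*\ge(\log\log\kappa)^2$. A lower bound for all randomized stationary policies matches this, including the leading constant. Finally, for any fixed number $k\geq2$ of memory states, the best factor is $\Theta_k((\log\kappa/\log\log\kappa)^{1/k})$, provided $|\beta|C^*\ge\log\kappa\cdot\log\frac{e}{1-\gamma}$.

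## 1. Introduction

Reinforcement learning (RL) agents in domains such as trading are judged by their bad outcomes as well as by their average profit. A standard way to express this is to maximize the expected exponential utility of the return.

Gao et al. (2021) adopt this objective for trading agents. They build on Risk-Averse Q-Learning (RAQL) of Shen et al. (2014), and their algorithm RA2-Q trains several such tables with a common limit. Their Theorems 1 and 2 end by asserting that the greedy policy of this limit is optimal for the exponential utility of the discounted return.

However, that policy is optimal for a different, nested objective. Discounting shrinks late gambles, so an exponential-utility agent should become less cautious over time, and a Q table does not know the time. It has long been known that stationary policies can be suboptimal here (Jaquette, 1976). We ask how much of the optimality claim can be recovered by changing the utility, by changing the learning rule, or by letting the agent switch among a few tables.

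In summary, we answer all three questions for finite MDPs with nonnegative rewards, in terms of the ratio $\kappa$ of the return bound to the optimal certainty equivalent.

- RAQL and RA2-Q lose a factor of at most $2\kappa$. In the worst case over discount factors, every utility on the TD error loses more than $2\kappa-2$.
- The best stationary policy loses a worst-case factor of $(1+o(1))\log\kappa/\log\log\kappa$. A modified Q-learning rule attains this.
- With a fixed number $k$ of memory states, the factor falls to its $k$-th root, up to a constant depending on $k$.

The last two upper bounds use parameters tuned to the MDP. They also require that the optimum is not too small compared with the risk tolerance $1/|\beta|$, as specified in Theorems 2 and 3. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Exponential Utility

An MDP has finitely many states, a finite action set at each state, transition probabilities $P(s'|s,a)$, rewards $r(s,a)\in[0,R]$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. The return $G=\sum_{t\ge0}\gamma^tr_t$ lies in $[0,D]$, where $D=R/(1-\gamma)$.

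Fix $\beta<0$ and put $b=-\beta$. The objective of Gao et al. is $\tilde J_\pi=\beta^{-1}\mathbb E_\pi e^{\beta G}$. It ranks policies in the same way as the certainty equivalent

$$C(\pi)=-\frac1b\log\mathbb E_\pi e^{-bG}.$$

Let $C^*$ be the supremum of $C(\pi)$ over all policies, including randomized and history-dependent ones. We often use the immediate bound

$$\mathbb P_\pi(G\le g)\ge p\quad\Longrightarrow\quad C(\pi)\le g+b^{-1}\log(1/p).\tag{1}$$

**Definition 1.** An MDP is *$\kappa$-bounded* if $0<D\le\kappa C^*$. The *ratio* of a policy $\pi$ is $C^*/C(\pi)$.

Logarithms are natural and $L=\log\kappa$. For any table $Q$ we write $V(s)=\max_aQ(s,a)$.

### 2.2 Policies with Finite Memory

**Definition 2.** A policy has *$k$ memory states* if it keeps a variable $z_t\in\{1,\dots,k\}$, draws $a_t$ from a distribution determined by $(s_t,z_t)$, and draws $z_{t+1}$ from a distribution determined by $(z_t,s_t,a_t,s_{t+1})$.

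The case $k=1$ gives the randomized stationary policies.

## 3. Related Work

Optimal policies for discounted exponential utility depend on time (Jaquette, 1976; Chung & Sobel, 1987). Hau et al. (2023) compute near-optimal ones using a risk level that decays with time, and Bäuerle et al. (2026) study when optimal policies eventually become stationary. Bäuerle & Jaśkiewicz (2024) illustrate the difference from the nested objective with Jaquette's example. These are the closest works to ours. To our knowledge, none gives the worst-case ratio of stationary or finite-memory policies.

A second line of work learns stationary solutions of nested or surrogate equations (Mortensen & Talebi, 2025; Bahrami et al., 2026; Thoppe et al., 2026). Its learning guarantees refer to those solutions, whereas we compare against $C^*$.

Our one-table equation is an instance of the recursive utility of Epstein & Zin (1989). Proving uniqueness in a logarithmic metric follows Marinacci & Montrucchio (2010), and averaging in utility units is in the spirit of Borkar (2002). What we add is its approximation guarantee for exponential utility. The menus in our lower bound adapt a device from the study of memory in games on graphs, in which an opponent offers a set of vertices and the player picks one (Ohlmann, 2023; Casares & Ohlmann, 2023).

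### 3.1 Risk-Averse Q-Learning

For a continuous, strictly increasing $u:\mathbb R\to\mathbb R$, the rule of Shen et al. (2014), with reference level $u(0)$, targets the solution of

$$\mathbb E_{s'}\,u\big(r(s,a)+\gamma V(s')-Q(s,a)\big)=u(0).\tag{2}$$

RAQL and RA2-Q use $u(x)=-e^{\beta x}$. We study the exact solution of (2), so our negative results do not depend on training time.

**Table 1.** Worst-case ratios on $\kappa$-bounded MDPs. The algorithms introduced here are in bold, and their upper bounds hold under the conditions of Theorems 2 and 3.

| Algorithm | Description | Upper bound | Lower bound |
|---|---|---|---|
| RAQL, RA2-Q | Exponential utility on the TD error | $2\kappa$ | $2\kappa-2$ for every $u$ in (2) |
| **RAP-Q** | Power utility, one table | $(1+o(1))L/\log L$ | $(1-o(1))L/\log L$ for all stationary policies |
| **RAPS-Q** | Switches among $k$ tables, $k$ fixed | $64k(L/\log L)^{1/k}$ | $(1-o(1))(kL/\log L)^{1/k}$ for all policies with $k$ memory states |

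## 4. Proposed Algorithms

We first give a guarantee that can replace the optimality claim for the existing algorithms. We then present two rules with better ratios.

### 4.1 A Guarantee for RAQL and RA2-Q

**Theorem 1.** *Let $Q$ solve (2) with $u(x)=-e^{\beta x}$, and let $\pi$ be greedy for $Q$. Then*

$$C(\pi)\ge V(s_0)\ge\frac{(C^*)^2}{2D}.$$

*In particular, $\pi$ has ratio at most $2\kappa$ on every $\kappa$-bounded MDP.*

The first inequality is a standard consequence of Jensen's inequality. The content of the theorem is the second.

### 4.2 Risk-Averse Power Q-Learning (RAP-Q)

Choose a cushion $\mu\in(0,D]$ and an exponent $\lambda>0$. Define the shifted reward $\tilde r=r+(1-\gamma)\mu$ and the power mean $M_\lambda[Y]=(\mathbb E\,Y^{-\lambda})^{-1/\lambda}$. Given a floor $f(s,a)\in[0,\mu+D]$, consider

$$Q(s,a)=M_\lambda\big[\max\{\tilde r(s,a)+\gamma V(s'),\ f(s,a)\}\big].\tag{3}$$

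RAP-Q uses $f=0$ and $\lambda=b\mu$. The floor is needed only in Section 4.3.

> **Algorithm 1: RAP-Q**
>
> **Input:** cushion $\mu$; exponent $\lambda=b\mu$.
>
> 1. Set $Q(s,a)=\mu$ and $N(s,a)=0$ for all $(s,a)$.
> 2. On each observed transition $(s,a,s')$, increment $N(s,a)$ and set $\alpha=1/N(s,a)$.
> 3. Form the target $Y=\tilde r(s,a)+\gamma V(s')$.
> 4. Update $Q(s,a)\leftarrow\big[(1-\alpha)Q(s,a)^{-\lambda}+\alpha Y^{-\lambda}\big]^{-1/\lambda}$.

With TD error $\delta=Y-Q$, the target equation reads $\mathbb E(1+\delta/Q)^{-\lambda}=1$. The utility thus acts on the *relative* TD error, and RAQL's equation is the limit as $\mu\to\infty$. Intuitively, a large value can be worth little at time zero when it is reached late, so the size of $Q$ partly substitutes for a clock.

**Proposition 1.** *Equation (3) has a unique solution with entries in $[\mu,\mu+D]$. If every state-action pair is visited infinitely often, Algorithm 1 converges with probability 1 to the solution for $f=0$.*

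**Theorem 2.** *Let $Q$ solve (3) with $f=0$ and $\lambda=b\mu$, and let $\pi$ be greedy for $Q$.*

*(i) For every $\mu\in(0,D]$, we have $C(\pi)\ge\mu\log(V(s_0)/\mu)$.*

*(ii) For every $\epsilon>0$ there is $\kappa_0$, depending only on $\epsilon$, with the following property. If $\kappa\ge\kappa_0$, the MDP is $\kappa$-bounded and $bC^*\ge(\log\log\kappa)^2$, then some $\mu$ gives*

$$\mu\log\frac{V(s_0)}\mu\ge(1-\epsilon)\frac{\log\log\kappa}{\log\kappa}\,C^*.$$

The bound in (i) can be read from the table, so it can be used to select $\mu$ without knowing $C^*$.

### 4.3 Risk-Averse Power Q-Learning with Switching (RAPS-Q)

RAPS-Q keeps tables $Q_1,\dots,Q_k$ with a common cushion $\mu$. Table $Q_j$ solves (3) with exponent $\lambda_j$ and floor

$$f_j=Q_{j+1}/\theta_j\quad(j<k),\qquad f_k=0,$$

where $\theta_j\ge1$. Each table is trained as in Algorithm 1, with target $\max\{Y,f_j(s,a)\}$. Proposition 1 extends to this system (Appendix B).

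> **Algorithm 2: The RAPS-Q policy**
>
> 1. Start with $j=1$.
> 2. In state $s$, take an action $a$ maximizing $Q_j(s,\cdot)$ and observe $s'$.
> 3. While $\tilde r(s,a)+\gamma V_j(s')<f_j(s,a)$, increase $j$ by one.
> 4. Continue from step 2 in state $s'$.

The only memory is the index of the active table.

**Theorem 3.** *For every $k\ge2$ there is $\kappa_0$, depending only on $k$, with the following property. If $\kappa\ge\kappa_0$, the MDP is $\kappa$-bounded and $bC^*\ge\log\kappa\cdot\log\frac e{1-\gamma}$, then there are parameters for which Algorithm 2 has ratio at most*

$$64k\left(\frac{\log\kappa}{\log\log\kappa}\right)^{1/k}.$$

## 5. Performance Evaluated on Worst-Case Instances

### 5.1 Utilities Applied to the TD Error

Equation (2) gives an independent lottery the same current value whenever it is played. We exploit this by offering the same kinds of lottery on two schedules.

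**Theorem 4.** *For every $\kappa>1$ and $\beta<0$, and all $\gamma$ sufficiently close to one, there is a $\kappa$-bounded MDP with a single binary decision that has the following property. For every continuous, strictly increasing $u$, the greedy policy of (2) has ratio greater than $2\kappa-2$.*

One MDP defeats all utilities simultaneously. Tuning $u$ or its risk parameter to the MDP therefore does not help.

### 5.2 Arbitrary Policies with Finite Memory

Our main lower bound makes no assumption about how the policy is obtained.

**Theorem 5.** *Fix $k\ge1$, $\gamma\in(0,1)$ and $\beta<0$. As $\kappa\to\infty$, there are $\kappa$-bounded MDPs in which every policy with $k$ memory states has ratio at least*

$$(1-o(1))\left(\frac{k\log\kappa}{\log\log\kappa}\right)^{1/k}.$$

*For each large $\kappa$, the MDP can be chosen with $bC^*$ arbitrarily large.*

In these MDPs the agent holds a contract whose payment is occasionally postponed with interest. Too many postponements cause a default. The agent is also offered menus of contracts to exchange into, and keeping its current contract is very safe.

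An agent with $k$ memory states cannot always tell which of $k+1$ contracts it holds. It must either accept a contract closer to default or accept one that does not compensate for the time already spent.

**Corollary 1.** *Over $\kappa$-bounded MDPs satisfying the condition of Theorem 2, the worst-case ratio of the best stationary policy is $(1+o(1))L/\log L$. For fixed $k\ge2$, over those satisfying the condition of Theorem 3, the worst-case ratio with $k$ memory states is $\Theta_k((L/\log L)^{1/k})$.*

## 6. Discussion

The results separate two sources of loss. Stationarity costs a factor of about $L/\log L$, while applying a utility to the absolute TD error costs about $2e^L$. Averaging tables with a common limit, as RA2-Q does, leaves the limiting policy unchanged. Switching between just two different tables already reduces the best stationary factor to the order of its square root.

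These are worst-case statements. The hard instances use rare events and strong risk aversion, and we make no claim about typical market data. Ratios also depend on where zero is placed. With signed rewards, the results apply after subtracting the smallest reward from all rewards.

We have not determined the best ratio when $bC^*$ is below the thresholds in Theorems 2 and 3. The leading constant for $k\ge2$ and the sample complexity of the new rules also remain open.

## 7. Conclusions

We have quantified how far the optimality claim for risk-averse Q-learning can be recovered in finite MDPs with nonnegative rewards. The existing rule has ratio at most $2\kappa$, which is essentially the best possible among utilities on the TD error. Under the stated conditions on $|\beta|C^*$, a tuned power utility attains the best worst-case ratio of stationary policies up to a factor $1+o(1)$. Switching among $k$ tables attains the best order for $k$ memory states.

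# Appendix

## A. Proof of Theorem 1

Equation (2) says that $e^{-bQ(s,a)}=\mathbb E\,e^{-b(r+\gamma V(s'))}$. Since $x\mapsto x^{\gamma^t}$ is concave, the process

$$\exp\Big(-b\Big[\sum_{i<t}\gamma^ir_i+\gamma^tV(s_t)\Big]\Big)$$

is a bounded supermartingale under the greedy policy. Letting $t\to\infty$ gives $C(\pi)\ge V(s_0)$.

For the second inequality, define the transition kernel

$$P'(s'|s,a)=P(s'|s,a)\,e^{-b(r+\gamma V(s')-Q(s,a))}$$

and put $d(s,a)=b^{-1}\mathrm{KL}(P'(\cdot|s,a)\,\|\,P(\cdot|s,a))\ge0$. Then $Q(s,a)=r+d(s,a)+\gamma\mathbb E'V(s')$, where $\mathbb E'$ is expectation under $P'$.

Run an arbitrary policy $\sigma$ under $P'$. Set $g=\mathbb E'G\ge0$ and $K_t=\sum_{i<t}\mathbb E'd(s_i,a_i)$. Iterating $V\ge Q$ and summing by parts gives

$$V(s_0)\ge g+\sum_{t\ge0}\gamma^t\mathbb E'd(s_t,a_t)=g+\sum_{t\ge1}(\gamma^{t-1}-\gamma^t)K_t.$$

The Gibbs variational inequality states that $C(\sigma)\le\mathbb E_\nu G+b^{-1}\mathrm{KL}(\nu\|\mathbb P_\sigma)$ for every law $\nu$ on trajectories. Let $\nu$ follow $\sigma$, using $P'$ for the first $t$ transitions and $P$ afterwards. Rewards are nonnegative, so the chain rule gives $C(\sigma)\le g+\gamma^tD+K_t$.

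Thus $K_t\ge(C(\sigma)-g-xD)_+$ for all $x\in[\gamma^t,\gamma^{t-1}]$, and

$$V(s_0)\ge g+\int_0^1(C(\sigma)-g-xD)_+\,dx=g+\frac{(C(\sigma)-g)_+^2}{2D}\ge\frac{C(\sigma)^2}{2D}.$$

The last two steps use $C(\sigma)\le D$, which also makes the middle expression nondecreasing in $g\geq 0$. Take the supremum over $\sigma$. ∎

## B. Proof of Proposition 1

Let $\mathcal T$ be the operator on the right of (3). It is monotone and preserves the set of tables with entries in $[\mu,\mu+D]$. For $x$ in this interval,

$$\frac{d\log(\tilde r+\gamma x)}{d\log x}\le\frac{\gamma(\mu+D)}{(1-\gamma)\mu+\gamma(\mu+D)}<1.$$

Maxima and power means are nonexpansive in the metric $\|\log Q-\log Q'\|_\infty$. Hence $\mathcal T$ is a contraction in this metric and has a unique fixed point $Q^\circ$.

The iterates stay in the same set, and each $Q(s,a)^{-\lambda}$ is the average of the $(-\lambda)$-th powers of its past targets. Let $\underline Q$ and $\overline Q$ be the entrywise lower and upper limits of the iterates.

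The empirical next-state frequencies at each pair converge almost surely. By monotonicity and continuity of the targets, $\underline Q\ge\mathcal T\underline Q$ and $\overline Q\le\mathcal T\overline Q$. Iterating $\mathcal T$ yields $\overline Q\le Q^\circ\le\underline Q$.

The same argument applies when the targets use floors that converge to $f$. Applying it to $j=k,k-1,\dots,1$ proves convergence of the RAPS-Q tables. ∎

## C. Proof of Theorem 2

### C.1 Two tools

Write $\tilde G_{t,u}=\sum_{t\le i<u}\gamma^i\tilde r_i$, so that $\tilde G_{0,\infty}=G+\mu$. Let $H$ be the least positive integer with $\gamma^HD<\mu$. Then

$$G\le\tilde G_{0,H}+\mu,\qquad\gamma^i\mu\ge\mu^2/D\quad(i<H).\tag{4}$$

The first tool is the reverse Minkowski inequality: for $c\ge0$, $y>0$ and $Y>0$,

$$M_\lambda[c+yY]\ge c+yM_\lambda[Y].\tag{5}$$

The second shows that when a table entry is small, every policy risks earning little.

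**Lemma C.1.** *Let $Q$ solve (3). Fix any policy, a number $\xi>0$, a time $t\le H$ and a history through $(s_t,a_t)$. Let $\tau\in[t,H]$ be a stopping time for the state-action history such that $\gamma^i\max\{\mu,f(s_i,a_i)\}\ge\xi$ whenever $t\le i<\tau$. Then, conditionally on that history, for every $w>0$,*

$$\mathbb P(\tilde G_{t,\tau}<w)\ge\min\Big\{1,\ \xi^\lambda\big[(\gamma^tQ(s_t,a_t))^{-\lambda}-w^{-\lambda}\big]_+\Big\}.$$

*Proof.* For $x>0$, put $p(x,w)=\min\{1,\xi^\lambda(x^{-\lambda}-w^{-\lambda})\}$ if $w>x$, and $p(x,w)=0$ otherwise. This function is nonincreasing in $x$. Also,

$$p(x-c,w-c)\ge p(x,w)\qquad(0\le c<x),$$

because $x^{-\lambda}-w^{-\lambda}$ is the integral over $[x,w]$ of a decreasing function.

We prove the lower bound $p(\gamma^tQ(s_t,a_t),w)$ for all real $w$ by backward induction on $t$. It is immediate if $w\le0$ or $\tau=t$, and the latter case includes $t=H$.

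Otherwise put $Y=\tilde r_t+\gamma V(s_{t+1})\ge\mu$ and $c=\gamma^t\tilde r_t$. Whatever the next action is, $\gamma^{t+1}Q(s_{t+1},a_{t+1})\le\gamma^tY-c$. By induction, the probability is at least

$$\mathbb E\,p(\gamma^tY-c,w-c)\ge\mathbb E\,p(\gamma^tY,w)\ge\mathbb E\,p\big(\gamma^t\max\{Y,f(s_t,a_t)\},w\big).$$

In the last expression the first argument is at least $\xi$, so the cap at 1 is inactive. Convexity of the positive part and equation (3) bound this expression below by $p(\gamma^tQ(s_t,a_t),w)$. ∎

### C.2 Part (i)

By (3) and (5), $(\tilde G_{0,t}+\gamma^tV(s_t))^{-\lambda}$ is a supermartingale under $\pi$. Fatou's lemma gives $\mathbb E(\mu+G)^{-\lambda}\le V(s_0)^{-\lambda}$.

Since $\lambda=b\mu$, we have $e^{-bG}\le(1+G/\mu)^{-\lambda}$. Therefore $e^{-bC(\pi)}\le(\mu/V(s_0))^\lambda$, which is (i).

### C.3 Part (ii)

Apply Lemma C.1 with $t=0$, $\tau=H$ and $\xi=\mu^2/D$. The cap is inactive because $\xi\le\mu\le Q$. Using (4), every policy $\sigma$ satisfies

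$$e^{-bC(\sigma)}\ge e^{-b(w+\mu)}\Big(\frac\mu D\Big)^\lambda\Big[\Big(\frac\mu{V(s_0)}\Big)^\lambda-\Big(\frac\mu w\Big)^\lambda\Big].$$

Rearranging and letting $C(\sigma)\to C^*$ gives

$$\Big(\frac\mu{V(s_0)}\Big)^\lambda\le e^{-b\mu\log(w/\mu)}+e^{-b[C^*-w-\mu-\mu\log(D/\mu)]}.\tag{6}$$

Assume $\epsilon<1$ and set

$$\eta=\epsilon/5,\qquad B=bC^*,\qquad w=\eta C^*,\qquad\mu=(1-3\eta)C^*/L.$$

The following estimates hold once $\kappa$ exceeds a threshold depending only on $\eta$.

Since $D/\mu\le\kappa L/(1-3\eta)$, we have $\mu+\mu\log(D/\mu)\le(1-2\eta)C^*$. So the right side of (6) is at most $e^{-Bh}+e^{-\eta B}$, where

$$h=\frac{1-3\eta}{L}\log\frac{\eta L}{1-3\eta},\qquad(1-4\eta)\frac{\log L}L\le h\le\frac\eta2.$$

The assumption $B\ge(\log L)^2$ gives $e^{-(\eta-h)B}\le1/L\le\eta Bh$. Hence

$$e^{-Bh}+e^{-\eta B}\le e^{-Bh}(1+\eta Bh)\le e^{-(1-\eta)Bh}.$$

Taking logarithms in (6) yields $\mu\log(V(s_0)/\mu)\ge(1-\eta)hC^*\ge(1-\epsilon)C^*\log L/L$. ∎

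## D. Proof of Theorem 3

Take $\kappa$ large in terms of $k$, and set

$$\rho=(L/\log L)^{1/k},\qquad\mu=\frac{C^*}{32k\rho},\qquad y=4\mu\rho=\frac{C^*}{8k},$$

$$F_j=\exp(\rho^{j-1}\log\rho),\qquad\lambda_j=\frac{2b\mu}{\log F_j},\qquad\theta_j=2F_{j+1}\quad(j<k).$$

For the analysis only, put $\theta_k=yD/\mu^2$, which lies in $[1,128k\rho^2\kappa]$.

We have $k\rho^k\log\rho\le L$ and $k\rho^k\log\rho=(1-o(1))L$. It follows that $\lambda_j\log\theta_j\le4b\mu\rho$ for $j<k$, and that $\lambda_k\log\theta_k\le4kb\mu\rho$. Consequently,

$$\sum_{j=1}^k\lambda_j\log\theta_j\le\frac{bC^*}4,\qquad\lambda_j\ge\lambda_k\ge\frac{bC^*}{16L}\ge\frac1{16}.\tag{7}$$

### D.1 The first table satisfies $V_1(s_0)>y$

Suppose $V_1(s_0)\le y$, and fix any policy $\sigma$. Let $\tau_0=0$ and $\tau_k=H$. For $0<j<k$, let $\tau_j$ be the first $i\in[\tau_{j-1},H)$ with $\gamma^iQ_{j+1}(s_i,a_i)\le y$, or $H$ if there is none.

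If $t=\tau_{j-1}<H$, then $\gamma^tQ_j(s_t,a_t)\le y$. Lemma C.1 applies to $Q_j$ with $\tau=\tau_j$, $\xi=y/\theta_j$ and $w=2y$. Its hypothesis follows from the definition of $\tau_j$ when $j<k$, and from (4) when $j=k$.

So, conditionally on the history at $\tau_{j-1}$,

$$\mathbb P(\tilde G_{\tau_{j-1},\tau_j}<2y)\ge(1-2^{-\lambda_j})\theta_j^{-\lambda_j}\ge e^{-4}\theta_j^{-\lambda_j}.$$

This also holds when $\tau_{j-1}=H$, since the sum is then empty. Multiplying over $j$ and using (1), (4) and (7) gives

$$C(\sigma)\le2ky+\mu+\frac{C^*}4+\frac{4k}b\le\frac34C^*.$$

As $\sigma$ was arbitrary, this is a contradiction.

### D.2 The policy rarely earns less than $\mu$

Run Algorithm 2, and let $z_i$ be the index used to choose $a_i$. For each $t<H$ and each $j$, define a process $S=S^{t,j}$ by $S_t=\gamma^tQ_j(s_t,a_t)$ and

$$S_{i+1}=\tilde G_{t,i}+\gamma^i\max\{\tilde r_i+\gamma V_j(s_{i+1}),\ f_j(s_i,a_i)\}\qquad(i\ge t).$$

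Freeze the process at the first time $i>t$ with $z_i\ne j$.

Before freezing, if $i>t$ and $z_i=j$, then the preceding while-loop stopped at $j$ and $a_i$ is greedy for $Q_j$. In that case

$$S_i=\tilde G_{t,i}+\gamma^iQ_j(s_i,a_i).\tag{8}$$

By (3) and (5), $S^{-\lambda_j}$ is therefore a nonnegative supermartingale. The maximal inequality shows that $S$ ever falls below $S_t/F_j$ with probability at most $F_j^{-\lambda_j}=e^{-2b\mu}$.

Let $E$ be the event that none of these $kH$ processes has such a fall. We claim that $G\ge\mu$ on $E$. Suppose instead that $E$ holds and $\tilde G_{0,\infty}<2\mu$.

Put $t_1=0$. For $2\le j\le z_H$, let $t_j<H$ be the time with $z_{t_j}<j\le z_{t_j+1}$. We show by induction that

$$\gamma^{t_j}Q_j(s_{t_j},a_{t_j})\ge4\mu F_j.\tag{9}$$

For $j=1$ this is D.1, since $F_1=\rho$.

Suppose (9) holds for some $j<z_H$. Then $S^{t_j,j}$ stays at least $4\mu$. At step $u=t_{j+1}$ the while-loop passes beyond $j$, so

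$$4\mu\le S^{t_j,j}_{u+1}=\tilde G_{t_j,u}+\gamma^uf_j(s_u,a_u).$$

This includes the case $u=t_j$. Hence $\gamma^uf_j(s_u,a_u)>2\mu$. Multiplying by $\theta_j=2F_{j+1}$ gives (9) for $j+1$.

Finally take $j=z_H$. Equations (8) and (9) give

$$4\mu\le S_H^{t_j,j}<2\mu+\gamma^H(\mu+D)<4\mu.$$

This contradiction proves the claim.

### D.3 Conclusion

We have shown that $e^{-bC(\pi)}\le e^{-b\mu}+kHe^{-2b\mu}$. Moreover,

$$H\le1+\frac{\log(D/\mu)}{1-\gamma}\le\frac{2L}{1-\gamma}.$$

Since $k\ge2$, we have $\rho\le\sqrt L$. The assumption on $bC^*$ then gives

$$b\mu\ge\frac{\sqrt L}{32k}\log\frac e{1-\gamma}\ge\max\{\log(kH),\ 2\log2\}.$$

Thus $e^{-bC(\pi)}\le2e^{-b\mu}\le e^{-b\mu/2}$, and $C(\pi)\ge\mu/2=C^*/(64k\rho)$. ∎

## E. Proof of Theorem 4

Let $I(v)=\int_0^v\frac x{1-x}\,dx$. Since $I(v)<v^2/(2(1-v))$, continuity lets us fix $v\in(1/\kappa,1)$ with $v/I(v)>2\kappa-2$.

For an integer $n\ge2$, put $x_i=iv/n$. For $1\le i\le n$, a lottery of type $i$ pays $0$ with probability $e^{-bRx_i}$ and pays $R$ otherwise. At time zero the agent chooses one of two schedules of independent lotteries.

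- **Late:** type $i$ is paid at each time $t$ with $\gamma^t\in(x_{i-1}+v/n^2,\ x_i]$.
- **Early:** type $i$ is paid at each time $t$ with $1-\gamma^t\in(x_{i-1},x_i]$.

All other rewards are zero. Both schedules are finite and use only times $t\ge1$. The state records the schedule, the time and the current payment, and each schedule ends in an absorbing state.

**Every utility chooses Early.** Let $X_i$ be a lottery of type $i$, and let $c_i$ solve $\mathbb E\,u(\gamma X_i-c_i)=u(0)$. Strict monotonicity gives $c_i>0$. Backward induction in (2) shows that the initial Q value of a schedule is

$$\sum_{i=1}^nc_i\sum_{t:\ \text{type }i\text{ is paid at }t}\gamma^{t-1}.$$

As $\gamma\to1$, the inner sum multiplied by $1-\gamma$ tends to $v/n$ for Early and to $v/n-v/n^2$ for Late. So for $\gamma$ close to one, Early has the larger value for every $u$ and every $R$.

**Early is much worse.** Certainty equivalents add over independent payments. A type-$i$ payment contributes at most $Rx_i$, by (1). If $\gamma^t\le x_i$, it contributes at least $R\gamma^t-b^{-1}\log2$, because $\mathbb E\,e^{-b\gamma^tX_i}\le2e^{-bR\gamma^t}$.

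Letting first $R\to\infty$ and then $\gamma\to1$ gives

$$\liminf\frac{C(\text{Late})}D\ge v\Big(1-\frac1n\Big),\qquad\limsup\frac{C(\text{Early})}D\le\sum_{i=1}^nx_i\log\frac{1-x_{i-1}}{1-x_i}.$$

As $n\to\infty$, the right sides tend to $v$ and $I(v)$. Choose $n$ large, then $\gamma$ close to one, and then $R$ large. This gives $C^*\ge C(\text{Late})>D/\kappa$ and $C^*/C(\text{Early})>2\kappa-2$. ∎

## F. Proof of Theorem 5

### F.1 The MDP

Fix integers $n,T\ge3$ and put $N=T(n+1)^k$. For a large number $c$, put $q=e^{-bc}$ and $W=knc$, and assume $Nq\le1/2$. Below, $O(1)$ denotes quantities that stay bounded as $c\to\infty$, uniformly over policies.

A *contract* is an integer pair $(t,\ell)$ with $0\le t\le N$ and $0\le\ell\le kn$. It is *live* if $\ell<kn$. A *menu* is a nonempty set of at most $k+1$ live contracts. Let $K$ be the number of menus.

The process starts at $A(0,0)$ and moves as follows.

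1. If $v$ is not live, $A(v)$ is absorbing. Otherwise $A(v)$ moves to a uniformly random menu containing $v$.
2. Each menu is a single state. There the agent picks a member $v'$ and moves to $B(v')$.
3. At $B(t,\ell)$, each integer $t'\in[t+3,N]$ is drawn with probability $q$. This *postponement* leads along a deterministic path to $A(t',\ell+1)$, exactly $t'-t-2$ steps after $B(t,\ell)$.
4. With the remaining probability, which is at least $1/2$, $B(t,\ell)$ moves to an absorbing state that pays $(1-\gamma)W\gamma^{-(t+3)}$ per step.

All other rewards are zero, so we may take $D=W\gamma^{-(N+3)}$.

Consider the policy that always keeps the contract it arrived with. Whenever it visits $A(t,\ell)$, the time is exactly $t$. Its return is therefore $W$ unless $kn$ postponements occur, which has probability at most $(Nq)^{kn}=N^{kn}e^{-bW}$. Hence

$$C^*\ge W-O(1).\tag{10}$$

### F.2 Every policy with $k$ memory states risks a small return

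Let $\eta=1/(Kk(k+1))$.

**Lemma F.1.** *Every policy with $k$ memory states satisfies $\mathbb P(G\le\gamma^TW)\ge\frac\eta2(\eta q)^k$.*

*Proof.* A history here is a finite state-action sequence from the initial state, and its length is its number of transitions.

We construct contracts $v_j=(t_j,\ell_j)$ and histories $h_j$ that end at $A(v_j)$ and have probability at least $(\eta q)^j$. Start with $v_0=(0,0)$ and the history of length zero.

Suppose $j\le k$ and $v_{j-1}$ is live. Put $d_j=t_{j-1}+T$. Call an integer $i\ge1$ *attainable* if:

- $v_{j-1}+i(d_j,1)$ is a contract; and
- its $A$-state ends some history of length at least $d_j$ and probability at least $(\eta q)^j$.

Let $i_j$ be the largest attainable integer. Let $v_j$ be the corresponding contract and $h_j$ such a history.

We check that this is well defined. The point $(t,\ell)=v_{j-1}+i(d_j,1)$ satisfies

$$t+T=T(i+1)\prod_{m<j}(i_m+1),\qquad\ell=i+\sum_{m<j}i_m.$$

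If $\ell\le kn$, the arithmetic-geometric mean inequality, after padding to $k$ factors with ones, gives $t+T\le T(n+1)^k$. So every such point with $\ell\le kn$ is a contract. In particular, $i=1$ is attainable: extend $h_{j-1}$ through the singleton menu $\{v_{j-1}\}$ and one postponement. This adds $d_j$ steps and has conditional probability at least $q/K$.

If some $v_j$ is not live, then $G=0$ with probability at least $(\eta q)^k$, and we are done. Otherwise $v_0,\dots,v_k$ are distinct live contracts and form a menu $\mathcal M$.

Extend each $h_j$ to $\mathcal M$, which has conditional probability at least $1/K$. Given this extended history, some memory value has probability at least $1/k$. Select one such value for each $j$.

Two of the $k+1$ selected values coincide, and we call the common value $z$. At $(\mathcal M,z)$, some contract $v_m$ is picked with probability at least $1/(k+1)$. At least one of the two indices, say $j$, differs from $m$. Thus the history $h_j$, followed by $\mathcal M$ and the choice $v_m$, has probability at least $\eta(\eta q)^j$.

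Suppose $m>j$. Since $v_m$ is live, $v_m+(d_m,1)$ is a contract by the check above. Append the postponement to it. The resulting history has length at least $d_m$ and probability at least $(\eta q)^{j+1}\ge(\eta q)^m$. This contradicts the maximality of $i_m$.

Therefore $m<j$. With conditional probability at least $1/2$, payment begins next, and the return is $W\gamma^{|h_j|-t_m}$. Since

$$|h_j|\ge d_j=t_{j-1}+T\ge t_m+T,$$

this return is at most $\gamma^TW$. The event has probability at least $\frac\eta2(\eta q)^j\ge\frac\eta2(\eta q)^k$. ∎

### F.3 Choice of parameters

By (1) and Lemma F.1, every policy with $k$ memory states satisfies

$$C(\pi)\le\gamma^TW+kc+O(1)=\Big(\gamma^T+\frac1n\Big)W+O(1).$$

Let $T$ be the least integer that is at least 3 and satisfies $\gamma^T\le1/(n\log n)$. By (10), all sufficiently large $c$ give

$$\frac{C^*}{C(\pi)}\ge\frac n{1+2/\log n},\qquad\log\frac D{C^*}\le1+(N+3)\log\frac1\gamma.$$

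For fixed $k$ and $\gamma$, the last expression is $(1+o(1))n^k\log n$ as $n\to\infty$. Choose the largest $n$ for which it is at most $L$. The MDP is then $\kappa$-bounded, and

$$n=(1+o(1))\,(kL/\log L)^{1/k}.$$

Finally, increasing $c$ preserves both bounds and, by (10), makes $bC^*$ arbitrarily large. ∎
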